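# Identification under a Technological Bias: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

I give a short, self-contained proof of the main identification result of Arkhangelsky [2017]: a strictly monotone technology map with a symmetric Jacobian uniquely solves a quadratic transportation problem, and thereby determines the counterfactual distribution. The proof consists of one inequality and one change of variables. It uses no theorem from optimal transportation or convex analysis. Of the original technical conditions only square-integrability is needed, so the outcomes can have atoms and arbitrary supports. A second use of the same inequality gives identification without any moments.

**Keywords:** Difference-in-difference; Identification; Monotone maps; Optimal transportation

## 1 Introduction

I present an elementary proof of identification in the nonlinear diff-in-diff model of Arkhangelsky [2017]. The main target is his Proposition 3.6, which covers any number of outcome variables. I also prove its one-dimensional counterpart, his Proposition 2.1. Both conclusions are obtained in full and under weaker assumptions.

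To fix ideas, take his example of two schools, one of which changes its curriculum. A technology map converts the scores that a student would earn in the control school into the scores she would earn in the other school without the reform. Pretreatment data reveal the distributions of the input and the output of this map, but not how they are paired. With a single score the pairing is recovered by matching quantiles, as in Athey and Imbens [2006]. With several scores Arkhangelsky [2017] argues that the map is the gradient of a convex function and then appeals to transportation theory. Torous et al. [2021] use that theory in a related model, and Galichon and Henry [2026] survey the area.

The result usually invoked is the theorem of Brenier [1991]. The shortest earlier route that I know needs less. It combines the Poincaré lemma with the sufficiency argument of Knott and Smith [1984] and Rüschendorf and Rachev [1990], which integrates the Fenchel–Young inequality and examines its equality case.

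I shorten this route by using the invertibility built into the model. Every competing map is the true map preceded by a reshuffling of the population, and a reshuffling leaves all averages unchanged. As a result I never differentiate the potential, prove that it is convex, or introduce its conjugate.

The ingredients are classical. Writing a map as a gradient composed with a measure-preserving transformation is the viewpoint of polar factorization (Brenier [1991], Burton and Douglas [2003]). The potential is constructed by Goursat's subdivision argument, which Heffter and Pringsheim carried over to real line integrals (see Pringsheim [1903]). My contribution to the main result is the removal of steps, not a new inequality. Section 3.2.1 lists the steps that are removed.

Finally, I consider outcomes without moments. The standard tool here is the uniqueness theorem of McCann [1995], whose proof rests on a geometric lemma of Aleksandrov (see Reber et al. [2026] for recent work along these lines). In the present model a comparison of two bounded expectations is enough.

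### Notation

For a random element $X$ I write $\mu_X$ for its distribution and $\mu_{X|A}$ for its distribution given an event $A$. For scalar $X$, the distribution function is $F_X$ and $F_X^{-1}(u):=\inf\{z:F_X(z)\ge u\}$. The image of $\mu$ under a Borel map $T$ is $T_\#\mu$. The dot product and the norm on $\mathbb R^K$ are $(x,y)$ and $\|x\|$.

## 2 2×2 model

### 2.1 Setup

Periods are indexed by $t=1,2$ and clusters by $c=1,2$. A unit has an unobserved type $\nu_t\in V$ and belongs to a cluster $C_t$, with both clusters having positive probability. Its potential outcomes under policy $w\in\{0,1\}$ are

$$Y_t(w,c)=h(w,c,\nu_t)\in\mathbb R^K, \tag{2.1}$$

where $h$ is measurable. Treatment $W_t$ equals one exactly when $t=2$ and $C_t=1$. For each $t$ we know the joint distribution of $C_t$ and $Y_t:=Y_t(W_t,C_t)$. The object of interest is $\mu_{Y_2(0,1)}$. I abbreviate the pretreatment distributions as $\mu_c:=\mu_{Y_1|C_1=c}$.

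The next three restrictions are Assumptions 2.3.1, 3.2.1 (2.3.2 when $K=1$) and 2.3.3 of Arkhangelsky [2017].

**Assumption 2.1.1.** (INDEPENDENCE) *In each period $\nu_t$ is independent of $C_t$.*

**Assumption 2.1.2.** (INVERTIBILITY) *Both $h(0,1,\cdot)$ and $h(0,2,\cdot)$ are bijections from $V$ to $\mathbb R^K$.*

**Assumption 2.1.3.** (OVERLAP) *$\mu_{\nu_2}\ll\mu_{\nu_1}$.*

The technology map is the bijection $\gamma^\star:=h(0,1,\cdot)\circ h^{-1}(0,2,\cdot)$. It will always be either increasing on $\mathbb R$ or continuous, and hence Borel. The first lemma shows that it is enough to recover this map $\mu_2$-almost everywhere.

**Lemma 2.1.** (REDUCTION TO THE FIRST PERIOD) *Under Assumptions 2.1.1 and 2.1.2, $\gamma^\star_\#\mu_2=\mu_1$. If Assumption 2.1.3 also holds, then every Borel $\gamma$ that equals $\gamma^\star$ $\mu_2$-a.e. satisfies*

$$\mu_{Y_2(0,1)|C_2=1}=\mu_{Y_2(0,1)}=\gamma_\#\mu_{Y_2|C_2=2}. \tag{2.2}$$

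*Proof.* Independence gives $\mu_c=\mu_{Y_1(0,c)}$, $\mu_{Y_2|C_2=2}=\mu_{Y_2(0,2)}$, and the first equality in (2.2). Since $Y_t(0,1)=\gamma^\star(Y_t(0,2))$, both claims hold for $\gamma^\star$. Overlap implies $\mu_{Y_2(0,2)}\ll\mu_2$, so changing $\gamma^\star$ on a $\mu_2$-null set does not affect (2.2). □

### 2.2 Identification: single outcome

Let $K=1$. The argument in this case is the familiar quantile calculation, which I include for completeness. It does not require the absence of atoms.

**Assumption 2.2.1.** (COMMON RANKING) *For distinct $v,v'\in V$, the sign of $h(0,c,v)-h(0,c,v')$ is the same for $c=1,2$.*

This follows from the order restriction in Assumption 2.3.4 of Arkhangelsky [2017]. It says that $\gamma^\star$ is strictly increasing.

**Proposition 2.1.** (IDENTIFICATION WITH A SINGLE OUTCOME) *Under Assumptions 2.1.1–2.1.3 and 2.2.1, formula (2.2) holds with $\gamma=F_1^{-1}\circ F_2$, where $F_c$ is the distribution function of $\mu_c$.*

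*Proof.* Put $Q:=F_1^{-1}$. As $\gamma^\star$ is strictly increasing, $F_2=F_1\circ\gamma^\star$, and so $\gamma=Q\circ F_1\circ\gamma^\star$. The inequalities $F_1(Q(u))\ge u$ and $Q(F_1(z))\le z$ give $Q\circ F_1\circ Q=Q$ on $(0,1)$. Since $Q$ carries the uniform distribution to $\mu_1$, the map $Q\circ F_1$ is the identity $\mu_1$-a.e. Thus $\gamma=\gamma^\star$ $\mu_2$-a.e., and Lemma 2.1 applies. □

## 3 Multidimensional heterogeneity

### 3.1 Assumptions and the basic inequality

Now let $K$ be arbitrary. The structural restrictions are Assumptions 3.6.1 and 3.6.2 of Arkhangelsky [2017].

**Assumption 3.1.1.** (STRICT MONOTONICITY) *$(\gamma^\star(y)-\gamma^\star(x),\,y-x)>0$ whenever $x\ne y$.*

**Assumption 3.1.2.** (SYMMETRY) *At every point of $\mathbb R^K$ the map $\gamma^\star$ is differentiable, and its derivative is a symmetric matrix.*

The derivative need not be continuous, so the usual $C^1$ form of the Poincaré lemma does not apply. I derive what is needed directly.

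**Lemma 3.1.** (BASIC INEQUALITY) *Under Assumptions 3.1.1 and 3.1.2 there is a continuous $g:\mathbb R^K\to\mathbb R$ with $g(0)=0$ and*

$$g(y)-g(x)>(\gamma^\star(x),\,y-x)\qquad\text{for all }x\ne y. \tag{3.1}$$

*Proof.* Define

$$I(x,y):=\int_0^1\big(\gamma^\star(x+s(y-x)),\,y-x\big)\,ds.$$

For a triangle $\Delta$ with ordered vertices $a,b,c$, possibly collinear, let $I(\Delta):=I(a,b)+I(b,c)+I(c,a)$. I claim that $I(\Delta)=0$.

The midpoints of the sides cut $\Delta$ into four triangles of half the size. Their integrals add up to $I(\Delta)$, because the interior edges cancel. Repeatedly keeping a triangle with the largest $|I|$ gives nested closed triangles $\Delta_n$ with perimeter $O(2^{-n})$ and $|I(\Delta)|\le4^n|I(\Delta_n)|$. Let $p$ be their common point and $A$ the derivative of $\gamma^\star$ at $p$. Uniformly on $\Delta_n$,

$$\gamma^\star(x)=\gamma^\star(p)+A(x-p)+o(2^{-n}).$$

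By symmetry the affine part is the gradient of $(\gamma^\star(p),x)+\tfrac12(A(x-p),x-p)$, so it integrates to zero around $\Delta_n$. Hence $I(\Delta_n)=o(4^{-n})$, which proves the claim.

Set $g(x):=I(0,x)$. The triangle $0,x,y$ gives $g(y)-g(x)=I(x,y)$. By strict monotonicity, the integrand of $I(x,y)$ exceeds $(\gamma^\star(x),y-x)$ for every $s>0$. □

### 3.2 Identification under high-level assumptions

Assumption 3.6.3 of Arkhangelsky [2017] asks for second moments and for Hölder densities, bounded above and below on bounded convex domains $\Lambda_c$. I keep only the first requirement.

**Assumption 3.2.1.** (SECOND MOMENTS) *$\int\|x\|^2d\mu_c<\infty$ for $c=1,2$.*

**Proposition 3.1.** (IDENTIFICATION WITH MULTIPLE OUTCOMES) *Under Assumptions 2.1.1, 2.1.2, 3.1.1, 3.1.2 and 3.2.1, the map $\gamma^\star$ solves*

$$\min_{T:\;T_\#\mu_2=\mu_1}\ \mathbb E\big[\|Y_1-T(Y_1)\|^2\,\big|\,C_1=2\big], \tag{3.2}$$

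*and every solution equals $\gamma^\star$ $\mu_2$-a.e. If Assumption 2.1.3 also holds, then every solution $\gamma$ gives the counterfactual distribution through (2.2).*

*Proof.* By Lemma 2.1, $\gamma^\star$ is feasible. Take any feasible $T$, let $X\sim\mu_2$, and define the reshuffled outcome

$$X':=(\gamma^\star)^{-1}(T(X)). \tag{3.3}$$

The inverse is Borel because $\gamma^\star$ sends each closed set to a countable union of compact sets. Since $T(X)$ and $\gamma^\star(X)$ have the same distribution, so do $X'$ and $X$.

Inequality (3.1) gives $(\gamma^\star(0),X)\le g(X)\le(\gamma^\star(X),X)$, so $g(X)$ is integrable. It also gives

$$(T(X),X)-(\gamma^\star(X'),X')\;\le\;g(X)-g(X'), \tag{3.4}$$

with strict inequality unless $X=X'$. Take expectations and use $X'\sim X$:

$$\mathbb E[(T(X),X)]\le\mathbb E[(\gamma^\star(X),X)].$$

Equality holds only if $X=X'$ a.s., that is, only if $T(X)=\gamma^\star(X)$ a.s. The objective in (3.2) equals $\int\|x\|^2d\mu_1+\int\|x\|^2d\mu_2-2\,\mathbb E[(T(X),X)]$, which proves optimality and uniqueness. The last claim follows from Lemma 2.1. □

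**Remark 3.2.1.** The original proposition identifies the restriction $\gamma^\star_{|\Lambda_2}$. Under its assumptions $\mu_2$ has a positive density on the open set $\Lambda_2$, so continuous maps that agree $\mu_2$-a.e. agree everywhere on $\Lambda_2$. Thus $\gamma^\star_{|\Lambda_2}$ is the only continuous solution of (3.2) on that set.

**Remark 3.2.2.** The production functions need not be onto. It is enough that they are injective and that $\gamma^\star$ is defined, and satisfies Assumptions 3.1.1 and 3.1.2, on a convex open set containing $h(0,2,V)$. The proofs are the same, with any point of that set in place of the origin and with the inverse in (3.3) taken on the range of $\gamma^\star$.

#### 3.2.1 Discussion

Written out in full, the route through Knott and Smith [1984] has five steps:

1. Prove that line integrals of $\gamma^\star$ are path-independent, and define $g$.
2. Show that $g$ is differentiable with $\nabla g=\gamma^\star$.
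3. Deduce from monotonicity that $g$ is convex.
4. Introduce the conjugate $g^*$, and show that $(x,z)\le g(x)+g^*(z)$ is an equality exactly when $z=\gamma^\star(x)$.
5. Check that $g$ and $g^*$ are integrable, and integrate.

The proof above keeps the first step, for triangles only, and the half of the fifth that concerns $g$. Steps 2–4 are replaced by the last sentence of the proof of Lemma 3.1 and the substitution (3.3). Uniqueness needs no separate argument, because (3.1) is strict.

The two proofs are close relatives: (3.4) is the Fenchel–Young inequality at $z=\gamma^\star(X')$, written without the conjugate. A reader who takes convex analysis for granted will therefore find the saving modest. It is larger in the next section, where integrating that inequality is no longer possible.

## 4 Extension: outcomes without moments

Without Assumption 3.2.1 the objective in (3.2) can be infinite for every $T$. The counterfactual distribution is nevertheless identified, with no regularity conditions on $\mu_1$ and $\mu_2$.

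The proof uses the fact that a bounded function cannot increase on average under a measure-preserving transformation. This is a known device for proving uniqueness of couplings; see Moameni and Temgoua [2026], who trace their argument to Hestir and Williams [1995] and to Moameni and Rifford. I apply it to the difference of two potentials.

**Proposition 4.1.** (IDENTIFICATION WITHOUT TECHNICAL CONDITIONS) *Suppose that two models satisfy Assumptions 2.1.1, 2.1.2, 3.1.1 and 3.1.2 and generate the same observable distributions. Then their technology maps $\gamma^\star$ and $\tilde\gamma$ agree on the support of $\mu_2$. If both models satisfy Assumption 2.1.3, then they have the same counterfactual distribution.*

*Proof.* Let $g$ and $\tilde g$ be given by Lemma 3.1. Define $X'\sim X$ by (3.3) with $T=\tilde\gamma$, and put $Z:=\tilde\gamma(X)=\gamma^\star(X')$. On the event $X\ne X'$, inequality (3.1) for the two models gives

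$$g(X)-g(X')\;>\;(Z,\,X-X')\;>\;\tilde g(X)-\tilde g(X'). \tag{4.1}$$

The bounded function $u:=\arctan(g-\tilde g)$ therefore satisfies $u(X)>u(X')$ unless $X=X'$. But $\mathbb E[u(X)]=\mathbb E[u(X')]$, so $X=X'$ a.s. Hence $\tilde\gamma=\gamma^\star$ $\mu_2$-a.e., and by continuity on the support of $\mu_2$. Lemma 2.1 gives the second claim. □

## 5 Conclusion

Identification in the multidimensional model reduces to inequality (3.1) and the observation that competing maps differ by a reshuffling. Applying the inequality once shows that the technology map is the unique solution of the transportation problem. Applying it twice gives identification without moments. Conditions on densities and supports may matter for estimation, but identification does not depend on them.

## References

D. Arkhangelsky. Dealing with a technological bias: The difference-in-difference approach. Working paper, Stanford University, December 2017.

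S. Athey and G. W. Imbens. Identification and inference in nonlinear difference-in-differences models. *Econometrica*, 74(2):431–497, 2006.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44(4):375–417, 1991.

G. R. Burton and R. J. Douglas. Uniqueness of the polar factorisation and projection of a vector-valued mapping. *Annales de l'Institut Henri Poincaré C*, 20(3):405–418, 2003.

A. Galichon and M. Henry. An econometrician's guide to optimal transport. arXiv:2604.04227, 2026.

K. Hestir and S. C. Williams. Supports of doubly stochastic measures. *Bernoulli*, 1(3):217–243, 1995.

M. Knott and C. S. Smith. On the optimal mapping of distributions. *Journal of Optimization Theory and Applications*, 43(1):39–49, 1984.

R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal*, 80(2):309–323, 1995.

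A. Moameni and R. Y. Temgoua. Uniqueness and dual attainment for constrained Monge–Kantorovich problems. arXiv:2612.49579, 2026.

A. Pringsheim. Der Cauchy-Goursat'sche Integralsatz und seine Übertragung auf reelle Kurven-Integrale. *Sitzungsberichte der mathematisch-physikalischen Klasse der K. B. Akademie der Wissenschaften zu München*, 33:673 ff., 1903.

A. Reber, A. Sabourin, J. Segers, and C. de Valk. Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation. arXiv:2605.10491, 2026.

L. Rüschendorf and S. T. Rachev. A characterization of random variables with minimum $L^2$-distance. *Journal of Multivariate Analysis*, 32(1):48–54, 1990.

W. Torous, F. Gunsilius, and P. Rigollet. An optimal transport approach to causal inference. arXiv:2108.05858, 2021.
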